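# Sixth-Root Estimation of Binary Choice Models with Short Three-Dimensional Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In long three-dimensional panels, fixed effects estimators of binary choice models can be debiased whether the link is logit or probit. We ask how much the link matters when the panel is short. The model has sender-time, receiver-time, and pair effects, $N$ senders and receivers, and a fixed number of periods. With the logit link, the minimax error for ratios of coefficients is of order $N^{-1}$. With two periods and any other smooth link, even a known one, we show that it is of order $N^{-1/3}$, up to a factor $(\log N)^{2/3}$. Precision therefore grows with the sixth root of the sample size. The same worst-case rate holds for probit models of any fixed length. If the sender and receiver effects were known, the error would be of order $N^{-2/3}$. These effects thus cause an incidental parameter problem that no correction can remove, although each of them enters $N$ observations. They also supply identification: a fixed effects maximum score estimator attains the rate $N^{-1/3}$ with only binary regressors and without knowledge of the link.

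## 1 Introduction

Since Neyman and Scott (1948), the severity of an incidental parameter problem has been judged by the number of observations per fixed effect. If this number stays bounded, the effects must be removed by a model-specific argument. If it grows, they can be estimated and the resulting bias corrected (Fernández-Val and Weidner 2016). Network panels with $N$ senders, $N$ receivers, and few periods contain effects of both kinds. In the specification $\alpha_{it}+\gamma_{jt}+\rho_{ij}$, each pair effect enters $T$ observations, while each of the other effects enters $N$. One would expect the pair effects to determine what can be learned, and the others to add at most a correctable bias. This is what happens in the Poisson model (Weidner and Zylkin 2021).

For binary outcomes, Stammann (2023) derives a bias correction when $T$ grows with $N$. She adopts the logit link to simplify the analysis and names fixed-$T$ estimation as a topic for future work. Czarnowske and Stammann (2025) confirm that other links can be debiased in long panels. In this paper, we ask what it costs not to know the sender and receiver effects when $T$ is fixed and the link is not logistic. Because the scale of the coefficients then need not be identified, we study their ratios.

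Our main finding is that half of the exponent in the convergence rate is lost. With two periods and any known non-logistic link with a continuous positive density, the minimax error lies between constant multiples of $N^{-1/3}(\log N)^{-2/3}$ and $N^{-1/3}$. With known sender and receiver effects, it is of order $N^{-2/3}$. Note that $N^{-1/3}$ is the cube-root rate for the $N$ pairs of a *single* sender. Pooling all senders improves on it by at most a logarithm, even if there are far more senders than receivers.

The upper bound is attained by a maximum score estimator that treats the sender and receiver effects as parameters. It allows for serial dependence and for error distributions that differ across pairs. It needs no continuous regressor, because the dispersion of the unobserved effects takes over that role.

The closest results concern classical panels. Manski (1987) removes individual effects through a sign restriction, which we also use, and Kim and Pollard (1990) derive the cube-root rate of maximum score estimators. Chamberlain (2010) shows that, with two periods, only the logit link guarantees identification with bounded regressors or positive information. Davezies, D'Haultfœuille, and Mugnier (2023) find further tractable links in longer panels. For a single network without pair effects, Gao (2020) shows that dispersed node effects identify the coefficients under an unknown link, even with discrete regressors. Gao and Niu (2026) derive bounds for dynamic network panels with pair effects, and Chiang and Rafi (2026) study maximum score estimation of finitely many parameters under multiway dependence. To our knowledge, no convergence rate or minimax bound was available for the present model.

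Section 2 describes the model and the estimator. Section 3 states the main results, and Section 4 compares them with earlier work. Section 5 concludes. All proofs are in the Appendix.

## 2 Model and estimator

### 2.1 Model

We observe $(y_{ijt},x_{ijt})$ for $I$ senders, $N\le I$ receivers, and $T\ge2$ periods, where

$$y_{ijt}=\mathbf 1\{\eta_{ijt}\ge\epsilon_{ijt}\},\qquad \eta_{ijt}=x_{ijt}'\beta+\alpha_{it}+\gamma_{jt}+\rho_{ij}. \tag{1}$$

The vector $\beta$ has $K\ge2$ elements, and the parameter of interest is $\theta=\beta/\beta_1$. Both $K$ and $T$ are fixed as $N\to\infty$. For the first two periods, we define

$$s_{ij}=y_{ij2}-y_{ij1},\quad d_{ij}=x_{ij2}-x_{ij1},\quad a_i=\alpha_{i2}-\alpha_{i1},\quad g_j=\gamma_{j1}-\gamma_{j2}.$$

The linear index then changes by $\Delta_{ij}=d_{ij}'\beta+a_i-g_j$. We write $e_1,\dots,e_K$ for the unit vectors and set $e_0=0$ and $\beta_0=0$.

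**Example 1 (Trade agreements).** In the application of Stammann (2023), $y_{ijt}$ indicates positive trade and all regressors are indicators for types of agreements. Pairs with $d_{ij}=e_0$ keep their status, and pairs with $d_{ij}=e_k$ add an agreement of type $k$. The parameter $\theta_k$ measures the effect of type $k$ on the index relative to type 1.

### 2.2 Fixed effects maximum score estimation

If the two errors of a pair have the same distribution, the conditional mean of $s_{ij}$ has the sign of $\Delta_{ij}$ (Manski 1987). Using the first $N$ senders and setting $b_0=0$, we therefore maximize

$$\sum_{k=0}^K\sum_{i=1}^N\sum_{j=1}^N s_{ij}\,\mathbf 1\{d_{ij}=e_k\}\,\mathbf 1\{b_k+\tilde a_i\ge\tilde g_j\} \tag{2}$$

over $(b,\tilde a,\tilde g)\in\mathbb R^{K+2N}$, subject to

$$|b_1|=1,\qquad \|b\|_\infty\le\Lambda,\qquad \tilde g_{(l')}-\tilde g_{(l)}\le\Lambda\Big(\frac{l'-l}{N}+N^{-1/3}\Big)\ \text{ for all } l<l'. \tag{3}$$

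Here $\tilde g_{(1)}\le\dots\le\tilde g_{(N)}$ are the ordered values and $\Lambda$ is a bound chosen by the researcher. The last constraint excludes large gaps between receivers, which could absorb a change in $b$. The criterion takes finitely many values, so a maximizer $(\hat b,\hat a,\hat g)$ exists. We pick any maximizer and set $\hat\theta=\hat b/\hat b_1$.

**Remark 1 (Computation).** Maximizing (2) is a combinatorial problem. We use the estimator to establish what is statistically attainable and do not claim a polynomial-time algorithm.

## 3 Asymptotic theory

### 3.1 Assumptions

Let $B>0$, $M\ge\max(1,B)$, and $\kappa>0$ be constants.

**Assumption 1 (Sampling and regularity conditions for short three-dimensional panels).**

i) *Sampling:* There is a $\sigma$-field $\mathcal G\supseteq\sigma(\alpha,\gamma)$ conditional on which the vectors $(\rho_{ij},(x_{ijt},\epsilon_{ijt})_{t\le T})$ are independent across pairs.

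ii) *Model:* Equation (1) holds. Conditional on $(\mathcal G,x,\rho)$, the errors $\epsilon_{ij1},\dots,\epsilon_{ijT}$ have a common distribution function $F_{ij}$, and $F_{ij}(z')-F_{ij}(z)\ge\kappa(z'-z)$ for $-M\le z\le z'\le M$.

iii) *Compactness:* $|\beta_1|\ge1/M$ and $\|\beta\|_\infty\le B$. All regressors, effects, and linear indices lie in $[-M,M]$.

iv) *Regressors:* $\mathbb P(d_{ij}=e_k\mid\mathcal G)\ge1/M$ for all $i,j$ and $k=0,\dots,K$.

v) *Dispersion:* The $a_i$ and the $g_j$ are two independent i.i.d. samples with densities bounded by $M$. The density of $a_i$ is at least $1/M$ on $[-B,B]$. The density of $g_j$ is at least $1/M$ on its support, which is an interval containing $[-3B,3B]$.

**Remark 2 (Assumption 1).** Parts i) and ii) allow the pair effects to depend arbitrarily on the other effects and on the pair's regressors. They also allow arbitrary serial dependence. Part iv) permits purely binary regressors and selection into treatment on the unobserved effects. Part v) replaces the continuous regressor of Manski (1987). It requires that the changes in the sender and receiver effects are dispersed enough to offset a change in a regressor.

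Let $\mathcal P$ be the class of data generating processes that satisfy Assumption 1. A *link* is a distribution function $F$ with a continuous and strictly positive density on $\mathbb R$. It is *logistic* if $\log(F/(1-F))$ is affine. Let $\mathcal P(F)\subset\mathcal P$ be the subclass in which the errors are i.i.d. with distribution $F$, conditional on $(\mathcal G,x,\rho)$. The minimax error over a class $\mathcal Q$ is

$$R(\mathcal Q)=\inf_{\tilde\theta}\ \sup_{P\in\mathcal Q}\ \mathbb E_P\big[\min(1,\|\tilde\theta-\theta\|_\infty)\big],$$

where the infimum is over all estimators. In particular, estimators for $\mathcal P(F)$ may use $F$. All lower bounds are stated for sufficiently large $M$ and, given $M$, sufficiently small $\kappa$. Neither constant depends on the sample size.

### 3.2 Rate of convergence

**Theorem 1 (Rate of the fixed effects maximum score estimator).** *There is a constant $C$, depending only on $(K,B,M,\kappa)$, such that for all $\Lambda\ge2M^2$,*

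$$\sup_{P\in\mathcal P}\mathbb E_P\big[\min(1,\|\hat\theta-\theta\|_\infty)\big]\le C\Lambda N^{-1/3}.$$

The proof is in Appendix B.1.

**Remark 3 (Theorem 1).** The sender and receiver effects are what makes consistent estimation possible. Suppose that $T=2$, the link is probit, $\alpha=\gamma=0$, and $d_{ij}\in\{e_0,\dots,e_K\}$. By Lemma 3 in Appendix C, a small change in $\beta_2\neq0$ can be offset exactly by a change in the distribution of the pair effects, so $\theta$ is not identified. With sender and receiver effects present, the same lemma shows that multiplying $(\beta,a,g)$ by a number close to one can leave the distribution of the data unchanged. This is why we consider ratios.

### 3.3 Lower bounds

The next theorem is our main result. It shows that no estimator is substantially better than $\hat\theta$, even if the link is known.

**Theorem 2 (Sixth-root barrier for a known link).** *Let either $T=2$ and $F$ be any non-logistic link, or $T\ge2$ and $F$ be the probit link. Let $I\ge N$ and $\log I=o(N)$. Then there are constants $c,C>0$ such that, for all large $N$,*

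$$c\,N^{-1/3}(\log I)^{-2/3}\ \le\ R(\mathcal P(F))\ \le\ R(\mathcal P)\ \le\ C\,N^{-1/3}.$$

*The lower bound also holds if $\gamma$ is observed.*

The proof is in Appendix B.2.

**Remark 4 (Theorem 2).** We construct two processes whose values of $\theta$ differ by the order of the lower bound, while the total variation distance between their data distributions tends to zero. The bound therefore also limits the length of uniformly valid confidence intervals. It applies to analytical, jackknife, and bootstrap corrections alike. The construction uses only that the regressors are bounded, so a bounded continuous regressor does not help. Its least favorable pair effects depend on the other effects in an irregular way that changes with $N$, which a fixed effects model permits.

For $T\ge3$, the processes used in Theorem 2 differ between period 1 and periods $t\ge3$ only by common time shifts. When the error distribution may vary across pairs, the barrier persists even if all periods vary freely. Fix any distribution of $(x_{ijt})_{t\le T}$ on $[0,1]^{KT}$ that satisfies iv). Let $\mathcal P^*\subset\mathcal P$ be the subclass in which:

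- the regressors are i.i.d. across pairs with this distribution and independent of the effects;
- the changes $\alpha_{it}-\alpha_{i1}$ and $\gamma_{jt}-\gamma_{j1}$, $t\ge2$, are mutually independent, with densities between $1/M$ and $M$ on $[-B,B]$.

**Theorem 3 (Additional periods).** *Let $T\ge2$, $I\ge N$, and $\log I=o(N)$. Then there is a constant $c>0$ such that $R(\mathcal P^*)\ge cN^{-1/3}(\log I)^{-2/3}$ for all large $N$.*

The proof is in Appendix B.3.

## 4 Differences to previous results in the literature

### 4.1 Differences in convergence rates

Two benchmarks separate the role of the link from that of the sender and receiver effects. The first uses the four-pair comparisons of Charbonneau (2017) and Jochmans (2018), of which Muris and Pakel (2025) develop a three-way version. The second is the cube-root rate of Kim and Pollard (1990). We verify both for our class in Appendix B.4.

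**Proposition 1 (Benchmarks).** *Let $I=N$.*

*i) If $F$ is logistic, then $R(\mathcal P(F))\asymp N^{-1}$, whether or not $(\alpha,\gamma)$ is observed.*

*ii) If $F$ and $T$ are as in Theorem 2 and $(\alpha,\gamma)$ is observed, then the minimax error over $\mathcal P(F)$ is of exact order $N^{-2/3}$.*

**Table 1: Minimax error with two periods and $N^2$ pairs**

| Sender and receiver effects | Logistic link | Any other link |
|---|---|---|
| known | $N^{-1}$ | $N^{-2/3}$ |
| unknown | $N^{-1}$ | $N^{-1/3}$, up to $(\log N)^{2/3}$ |

Mukherjee, Banerjee, and Ritov (2021) study maximum score estimation with $p$ coefficients and $n$ observations. They obtain the rate $(p/n)^{1/3}$ for the Euclidean error of the *whole* coefficient vector. For $p\asymp N$ and $n\asymp N^2$, this equals our rate. However, such a bound does not limit the precision of a single coefficient. In the logit model, $(p/n)^{1/2}\asymp N^{-1/2}$, and yet $\beta$ can be estimated with error $N^{-1}$. Theorem 2 shows that this gain disappears, up to a logarithm, for the other links.

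### 4.2 Differences in the effect of averaging

Bias corrections work because the estimation errors of the fixed effects average out, apart from a term that can itself be estimated. With a non-logistic link, the pair effects can rescale the response of $s_{ij}$ to $\Delta_{ij}$ without changing anything else in the data. This is the mechanism behind Chamberlain (2010), and Lemma 3 is a quantitative version of it. The pair effects cannot move the point at which the mean of $s_{ij}$ changes sign. For sender $i$ and $d_{ij}=e_2$, this point is $g_j=a_i+\beta_2$.

In our construction, the pair effects add a small square wave to the mean of $s_{ij}$, viewed as a function of $g_j$. If the sign change occurs where the wave is off, the data are consistent with $\beta_2$. If it occurs where the wave is on, they are consistent with $\beta_2+\delta$. The two hypotheses then differ only in whether a hidden part of $a_i$ lies on the even or on the odd points of a fine grid. We give the two distributions on the grid about $2\log I$ equal moments, so that pooling $I$ senders cannot separate them. This last step follows the moment matching method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

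## 5 Conclusion

We determined, up to a logarithmic factor, how accurately ratios of coefficients can be estimated in two-period binary choice models with three overlapping sets of fixed effects. In contrast to long panels, the link decides the rate: the logit link gives the square root of the sample size, and every other link gives the sixth root. The sender and receiver effects provide identification with discrete regressors, but not knowing them halves the exponent.

Three questions remain open. We have not closed the logarithmic gap. We provide neither a limiting distribution nor a fast algorithm for $\hat\theta$. Finally, for a known smooth link and $T\ge3$, faster rates may be possible under additional assumptions on the variation in later periods.

# Appendix

## A Notation

The constants $c,C>0$ may change from line to line. They do not depend on $I$, $N$, $\Lambda$, or the data generating process. We take $N$ large throughout. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathrm{TV}$ for total variation distance. A *staircase* in a finite array is a set $\{(i,j):u_i\ge v_j\}$ for some real vectors $u$ and $v$. The complement of a staircase is a staircase.

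We use Le Cam's two-point bound in the following form. If $P_0,P_1\in\mathcal Q$ have parameters $\theta$ at distance $r\le1$, then $R(\mathcal Q)\ge r(1-\mathrm{TV})/2$, where $\mathrm{TV}$ refers to the two distributions of the data.

## B Proofs of main text results

### B.1 Proof of Theorem 1

Let $h=N^{-1/3}$ and let $G$ be the distribution function of $g_j$. Let $\mathcal E\in\mathcal G$ be the event that the empirical distribution functions of $(a_i)_{i\le N}$ and $(g_j)_{j\le N}$ are uniformly within $h$ of their population counterparts. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\mathcal E^c)\le4\exp(-2N^{1/3})$, so it suffices to work on $\mathcal E$.

On $\mathcal E$, every interval of length $w\ge h$ contains at most $3MNw$ of the $a_i$ and at most $3MNw$ of the $g_j$. Moreover, $g_{(l')}-g_{(l)}\le M((l'-l)/N+2h)$. Hence $(\beta,a,g)/|\beta_1|$ satisfies (3).

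**Step 1: Few signs are wrong.** Let $\Delta_{ij}^k=\beta_k+a_i-g_j$ and $Z_{ij}^k=s_{ij}\mathbf 1\{d_{ij}=e_k\}$. Let $\sigma_{ij}^k=1$ if $\Delta^k_{ij}\ge0$ and $\sigma_{ij}^k=-1$ otherwise. By ii)–iv),

$$\sigma_{ij}^k\,\mathbb E[Z_{ij}^k\mid\mathcal G]\ge c_0|\Delta_{ij}^k|,\qquad c_0=\kappa/M. \tag{4}$$

Set $\zeta_{ij}^k=-\sigma_{ij}^k(Z_{ij}^k-\mathbb E[Z_{ij}^k\mid\mathcal G])$. Let $\mathcal M_k$ be the set of pairs with $\mathbf 1\{\hat b_k+\hat a_i\ge\hat g_j\}\ne\mathbf 1\{\Delta_{ij}^k\ge0\}$. Comparing (2) at the estimator and at the rescaled truth gives

$$0\le-\sum_k\sum_{\mathcal M_k}\sigma_{ij}^kZ_{ij}^k\le\sum_k\sum_{\mathcal M_k}\big(\zeta_{ij}^k-c_0|\Delta_{ij}^k|\big).$$

Therefore

$$\frac{c_0}2\sum_k\sum_{\mathcal M_k}|\Delta_{ij}^k|\le\sum_k\sum_{\mathcal M_k}\Big(\zeta_{ij}^k-\frac{c_0}2|\Delta_{ij}^k|\Big).$$

By Lemma 2, the right side has conditional expectation at most $CN^{4/3}$. Also,

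$$|\mathcal M_k|\le6MN^2h+h^{-1}\sum_{\mathcal M_k}|\Delta_{ij}^k|.$$

Let $m_i=N^{-1}\sum_k\#\{j:(i,j)\in\mathcal M_k\}$ and $\bar m=N^{-1}\sum_im_i$. We conclude that

$$\mathbb E[\bar m\mid\mathcal G]\le Ch\quad\text{on }\mathcal E. \tag{5}$$

**Step 2: The estimates are a monotone transformation of the truth, up to a small error.** For $p\in(0,1]$, let $\hat Q(p)=\hat g_{(\lceil Np\rceil)}$. By (3), $|\hat Q(p)-\hat Q(p')|\le\Lambda(|p-p'|+2h)$. Define $\psi=\hat Q\circ G$ on $[-2B,2B]$, where $B/M\le G\le1-B/M$. For $|u|\le B$, let

$$r_k(u)=\psi(u+\beta_k)-\psi(u)-\hat b_k.$$

Then $|r_k|\le3\Lambda$ and $|r_k(u)-r_k(u')|\le2\Lambda(M|u-u'|+2h)$.

Take a sender with $|a_i|\le B$ and $m_i+h<B/M$. The fraction $\hat p=N^{-1}\#\{j:\hat g_j\le\hat a_i+\hat b_k\}$ is within $m_i+h$ of $G(a_i+\beta_k)$. Hence $0<\hat p<1$ and

$$\hat g_{(N\hat p)}\le\hat a_i+\hat b_k<\hat g_{(N\hat p+1)}.$$

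These two order statistics differ by at most $2\Lambda h$, so

$$|\hat a_i+\hat b_k-\psi(a_i+\beta_k)|\le\Lambda(m_i+5h).$$

Combining this with the case $k=0$ gives

$$|r_k(a_i)|\le C\Lambda(m_i+h). \tag{6}$$

If $|a_i|\le B$ and $m_i+h\ge B/M$, then (6) follows from $|r_k|\le3\Lambda$.

Now partition $[-B,B]$ into intervals of equal length $w\in[4Mh,8Mh]$. Each contains at least $N(w/M-2h)\ge Nw/(2M)$ of the $a_i$. On each interval, $|r_k|$ is at most the average of $|r_k(a_i)|$ over these points plus $C\Lambda h$. Summing over the intervals and using (6),

$$\int_{-B}^B|r_k(u)|\,du\le C\Lambda(\bar m+h). \tag{7}$$

**Step 3: The transformation cancels from the ratio.** This step is the averaging argument familiar from rotation numbers. Let $\Psi(u)=\int_0^u\psi$. The oriented integrals

$$\int_0^{\beta_1}\big(\psi(u+\beta_k)-\psi(u)\big)\,du\qquad\text{and}\qquad\int_0^{\beta_k}\big(\psi(u+\beta_1)-\psi(u)\big)\,du$$

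both equal $\Psi(\beta_1+\beta_k)-\Psi(\beta_1)-\Psi(\beta_k)$. Hence

$$\beta_1\hat b_k-\beta_k\hat b_1=\int_0^{\beta_k}r_1(u)\,du-\int_0^{\beta_1}r_k(u)\,du.$$

Since $|\beta_1\hat b_1|\ge1/M$, (7) gives $|\hat\theta_k-\theta_k|\le C\Lambda(\bar m+h)$. The theorem follows from (5). ∎

### B.2 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, we take $D$, $\tau_t$, $\mathcal R$, $q$, and $\varepsilon$ from Appendix C.2. Let $C_q\ge1$ bound the norm of the derivative $\dot q$ on $[-D,D]$.

**Step 1: Two processes.** Let $L=\lceil2\log I\rceil$ and let $c_1>0$ be a small constant. Because $\mathcal R$ is $\{0\}$ or a fixed lattice, we can choose $\ell$ such that

$$c_1N^{-1/3}L^{-2/3}\le\ell\le2c_1N^{-1/3}L^{-2/3}\qquad\text{and}\qquad\mathcal R\subset2\ell\mathbb Z.$$

Set $w=2L\ell$ and $\delta=\ell\min(1/4,\varepsilon/(8C_q))$. Since $L=o(N)$,

$$w\to0,\qquad Nw/L\to\infty,\qquad Nw^3\le64c_1^3L. \tag{8}$$

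For $m\in\{0,1\}$, process $m$ has coefficients $\beta^{(m)}=(B/2,\dots,B/2)'+m\delta e_2$. We draw independently

- $U_i$ uniform on $[-2B,2B]$ and $g_j$ uniform on $[-3B,3B]$;
- $d_{ij}$ uniform on $\{e_0,\dots,e_K\}$;
- $\xi_i$ such that $\xi_i/\ell$ has the distribution $\lambda_{2,m}$ of Lemma 4, that is, binomial$(L,1/2)$ conditioned on having parity $m$.

We set $\alpha_{i1}=-U_i$, $\alpha_{i2}=\xi_i$, and $\alpha_{it}=\tau_t-U_i$ for $t\ge3$. Further, $\gamma_{j2}=-g_j$ and $x_{ij2}=d_{ij}$, and all other $\gamma_{jt}$ and $x_{ijt}$ are zero. Finally, $\rho_{ij}=U_i+r_{ij}$, with $r_{ij}$ chosen in Step 2. The indices of a pair are then $(r_{ij},\,r_{ij}+\Delta_{ij},\,r_{ij}+\tau_3,\dots,r_{ij}+\tau_T)$, where

$$\Delta_{ij}=v_{ij}+\xi_i+m\delta z_{ij},\qquad v_{ij}=d_{ij}'\beta^{(0)}+U_i-g_j,\qquad z_{ij}=e_2'd_{ij}.$$

Note that $|\Delta_{ij}-v_{ij}|\le w$ and $|\Delta_{ij}|\le D$.

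**Step 2: The pair effects.** We drop the subscripts. Let $C_0=1+C_q/\varepsilon$. We call a pair *near* if $\operatorname{dist}(v,\mathcal R)\le C_0w$, and *far* otherwise. For a near pair, let $\Delta^*$ be the point of $\mathcal R$ closest to $v$. For large $N$, it is also the point closest to $\Delta$. Let $\chi\in\{0,1\}$ be the parity of $\lfloor v/\ell+1/2\rfloor$, and let $\bar\Delta=v+\xi+\chi\delta z$. We want the outcomes of the pair to have the distribution

$$p=\begin{cases}q(v)&\text{for a far pair},\\ q(\Delta^*)+(\bar\Delta-\Delta^*)\,\dot q(\Delta^*)&\text{for a near pair}.\end{cases} \tag{9}$$

As a function of $(v,z,\xi)$, this does not depend on $m$. Its coordinates sum to one. We claim that under both processes

$$\|p-q(\Delta)\|\le\varepsilon\operatorname{dist}(\Delta,\mathcal R). \tag{10}$$

For a far pair, the left side is at most $C_qw$, and $\operatorname{dist}(\Delta,\mathcal R)\ge(C_0-1)w$. This gives (10).

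For a near pair, uniform continuity of $\dot q$ and $w\to0$ give, for large $N$,

$$\|p-q(\Delta)\|\le C_q|\bar\Delta-\Delta|+\tfrac{\varepsilon}{2}\operatorname{dist}(\Delta,\mathcal R).$$

If $\chi=m$, the first term is zero. If $\chi\ne m$, then $v+\xi$ lies within $\ell/2$ of an odd multiple of $\ell$. Since $\mathcal R\subset2\ell\mathbb Z$, we get $\operatorname{dist}(\Delta,\mathcal R)\ge\ell/2-\delta\ge\ell/4$. The first term is then at most $C_q\delta\le\varepsilon\ell/8\le\frac\varepsilon2\operatorname{dist}(\Delta,\mathcal R)$. This proves (10).

By Lemma 3, we can draw bounded $r_{ij}$, independently across pairs given $(U,\xi,g,d)$, so that the outcomes have distribution (9) when the errors are i.i.d. $F$. The density of $a_i=U_i+\xi_i$ is at most $1/(4B)$, with equality on $[-B,B]$. Thus both processes belong to $\mathcal P(F)$, with $\mathcal G=\sigma(\alpha,\gamma)$, when $M$ is large and $\kappa$ is small.

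**Step 3: The processes are indistinguishable.** We reveal $(U,g,d)$, which has the same distribution under both processes. Conditional on these variables, senders are independent. For sender $i$, the far pairs have a distribution that depends on neither $\xi_i$ nor $m$. The near pairs have probability vectors that are affine in $\xi_i$, with bounded slopes and entries bounded away from zero. They satisfy the conditions of Lemma 4 with a constant $C_1$ that does not depend on $c_1$.

Let $n_i$ be the number of near pairs of sender $i$. Given $U_i$, pairs are near independently over $j$. Each is near with probability at most $C_2w$, because $g_j$ has a bounded density and $\mathcal R\cap[-D,D]$ is finite. Here $C_2$ does not depend on $c_1$. By the Chernoff bound and (8),

$$\mathbb P\big(\max_i n_i>2C_2Nw\big)\le I\exp(-C_2Nw/3)\to0.$$

Outside this event, $C_1^2n_iw^2\le128C_1^2C_2c_1^3L\le e^{-3}L$ if $c_1$ is small. Applying Lemma 4 to each sender gives

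$$\mathrm{TV}\le Ie^{-L}+o(1)\to0.$$

The two values of $\theta_2$ differ by $2\delta/B\asymp N^{-1/3}(\log I)^{-2/3}$. Le Cam's bound completes the proof. ∎

### B.3 Proof of Theorem 3

Let $L=\lceil2\log I\rceil$, $\ell=c_1N^{-1/3}L^{-2/3}$, $Q=2^T$, $w=LQ\ell$, and $\delta=\ell/(14T^2)$. Let $o_1=0$ and $o_t=2^{t-2}$ for $t\ge2$. Define $\beta^{(m)}$ as in Appendix B.2.

Set $\rho_{ij}=0$, $\gamma_{j1}=U_{i1}=\xi_{i1}=0$, and $\alpha_{it}=U_{it}+\xi_{it}$. For $t\ge2$, draw independently $U_{it}$ uniform on $[-2B,2B]$, $\gamma_{jt}$ uniform on $[-3B,3B]$, and $\xi_{it}/\ell\sim\lambda_{Q,mo_t}$. Let $\mathcal G=\sigma(U,\xi,\gamma)$. For a fixed pair, the indices are

$$\eta_t=v_t+\xi_{it}+m\delta z_t,\qquad v_t=x_{ijt}'\beta^{(0)}+U_{it}+\gamma_{jt},\qquad z_t=e_2'x_{ijt}\in[0,1].$$

**Step 1: A graph on the periods.** For $u\in\{0,1\}$, join $s\ne t$ by an edge with label $u$ if $v_s-v_t+\ell u(o_s-o_t)$ is within $\ell/(2T)$ of $Q\ell\mathbb Z$. We show that all edges of a simple cycle, including a cycle of length two, have the same label.

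Summing along the cycle cancels the $v_t$. It shows that the integer $\sum_t\sigma_to_t$ is within $1/2$ of $Q\mathbb Z$, where $\sigma_t\in\{-1,0,1\}$ is the change of label at vertex $t$. This integer has absolute value below $Q$, so it is zero. Since the $o_t$ with $t\ge2$ are distinct powers of two, $\sigma_t=0$ for $t\ge2$. The label cannot change at only one vertex of a cycle, so it is constant.

Consequently, there are numbers $\chi_t$ with $|\chi_t|\le T$ such that $\chi_s-\chi_t=u(z_s-z_t)$ on every edge with label $u$. They are obtained along a spanning forest and depend only on $(v,z)$.

**Step 2: The error distributions.** Call the pair near if $|v_s-v_t|\le3w$ for some $s\ne t$. Set $\bar\eta_t=v_t+\xi_{it}+\delta\chi_t$ for near pairs and $\bar\eta_t=v_t$ otherwise. We claim that under both processes

$$|(\bar\eta_s-\bar\eta_t)-(\eta_s-\eta_t)|\le\tfrac12|\eta_s-\eta_t|\qquad\text{for all }s\neq t. \tag{11}$$

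If the pair is not near, the left side is at most $w$ and $|\eta_s-\eta_t|\ge2w$. If it is near and $s,t$ are joined by an edge with label $m$, the left side is zero. Otherwise, the left side is at most $3T\delta$, while $|\eta_s-\eta_t|\ge\ell/(2T)-\delta\ge6T\delta$. This proves (11).

By (11), linear interpolation and extension give a distribution function $F_{ij}$ with $F_{ij}(\eta_t)=1/2+\bar\eta_t/(16M)$ for all $t$ and slope at least $1/(32M)$ on $[-M,M]$. We draw the errors independently from $F_{ij}$. Both processes then belong to $\mathcal P^*$.

**Step 3: The processes are indistinguishable.** Conditional on $(U,\gamma,x)$, the blocks $(y_{ijt})_{j\le N}$ are independent over $(i,t)$. Their success probabilities are affine functions of $\xi_{it}$ that do not depend on $m$, and only near pairs have a nonzero slope. Given $U$, the pairs of a sender are near independently, each with probability at most $Cw$. Step 3 of Appendix B.2, applied to each block, gives $\mathrm{TV}\le ITe^{-L}+o(1)\to0$ for small $c_1$. Le Cam's bound completes the proof. ∎

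### B.4 Proof of Proposition 1

**Part i).** Let $\omega>0$ be the slope of $\log(F/(1-F))$, and let $W_{ijk}^\pm=\mathbf 1\{d_{ij}=e_k,\ s_{ij}=\pm1\}$. Then

$$\mathbb E[W_{ijk}^+\mid\mathcal G]=e^{\omega(\beta_k+a_i-g_j)}\,\mathbb E[W_{ijk}^-\mid\mathcal G],$$

and both expectations are at least $c$. For $k\ge1$, define

$$S_k^\pm=\sum_{i\ne i',\,j\ne j'}W_{ijk}^\pm W_{ij'0}^\mp W_{i'j0}^\mp W_{i'j'0}^\pm.$$

The conditional means of $S_k^+$ and $S_k^-$ are at least $cN^4$ and have ratio $e^{\omega\beta_k}$. Changing one pair changes each sum by at most $4N^2$. By the Efron–Stein inequality, the conditional variances are at most $CN^6$. Thus the sums have expected relative error at most $C/N$. The estimator $\log(S_k^+/S_k^-)/\log(S_1^+/S_1^-)$, set to zero when undefined, therefore has expected truncated error at most $C/N$.

For the lower bound, use the design of Appendix B.2 with $\xi=0$, $\rho=0$, and $\delta=c/N$. The Kullback–Leibler divergence is at most $CN^2\delta^2$, even if all effects are observed. Pinsker's inequality and Le Cam's bound give the result.

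**Part ii).** Let $\delta_0=N^{-2/3}$. Estimate $\beta_k$ by maximizing $\sum_{i,j}Z_{ij}^k\mathbf 1\{b+a_i\ge g_j\}$ over $b\in[-B,B]$. By Chernoff bounds on a grid, the following hold with probability $1-o(\delta_0)$:

- at least $cN$ of the $a_i$ lie in $[-B,B]$;
- every interval of length $u\ge\delta_0$ contains at most $CNu$ of the $g_j$, and at least $cNu$ if it lies in $[-3B,3B]$.

On this event, let $u\ge2\delta_0$ and $u<|b-\beta_k|\le2u$. By (4), the conditional mean of the criterion at $b$ is lower than at $\beta_k$ by at least $cN^2u^2$. After ordering the pairs by $g_j-a_i$, the centered difference on each side of $\beta_k$ is a partial sum of at most $CN^2u$ independent bounded terms. By Kolmogorov's inequality, a maximizer lies in this range with probability at most $C(\delta_0/u)^3$. Summing over $u=2^l\delta_0$ gives expected error at most $C\delta_0$ for each $\beta_k$. The same bound follows for the truncated error of the ratios.

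For the lower bound, use the design of Appendix B.2 with $\xi=0$ and $\delta=c\delta_0$. Under $m=0$, give each pair the distribution $q(v)$. Under $m=1$, give it $q(v)$ if $\operatorname{dist}(v,\mathcal R)>C_0\delta$, and $q(v+\delta z)$ otherwise. Condition (10) holds in all cases. The distributions differ for an expected fraction $O(\delta)$ of the pairs, and by $O(\delta)$. The Kullback–Leibler divergence is therefore at most $CN^2\delta^3$, and we conclude as in part i). ∎

## C Intermediate results

### C.1 Maximal inequalities for staircases

The first lemma is a chaining bound of the kind used for permuted monotone matrices by Shah et al. (2017). The second applies it locally, which avoids a logarithmic factor.

**Lemma 1 (One block).** *Let $n\ge2$ and $H\subset\{1,\dots,n\}^2$. Let $\zeta_{ij}$ be independent and centered with $|\zeta_{ij}|\le2$, and write $\zeta(S)=\sum_{S\cap H}\zeta_{ij}$. Then, for $\mu\ge0$ and with the maximum over all staircases,*

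$$\mathbb E\max_S\big(\zeta(S)-\mu|S\cap H|\big)\le Cn^{3/2}(1+\mu\sqrt n)^{-1/2}.$$

**Proof of Lemma 1.** Given $S$, order the rows and columns so that $S$ is an upper set in the product order. For $2\le r\le n$, cut the rows and the columns into $r$ consecutive nonempty groups of size at most $2n/r$. Let $S_r$ be the union of the blocks contained in $S$. For $r>n$, let $S_r=S_n=S$.

On each diagonal of the block array, at most one block meets both $S$ and its complement. Hence $|S\setminus S_r|\le8n^2/r$. For $r\le n$, there are at most $r^{2n}$ groupings and $4^r$ upper sets of blocks. So, for every $r\ge2$, the set $S_r$ takes at most $r^{4n}$ values.

The difference $\zeta(S_{2r})-\zeta(S_r)$ is one of at most $(2r)^{8n}$ signed sums, each with at most $12n^2/r$ terms. Applying the sub-Gaussian maximal inequality along $r,2r,4r,\dots$ gives

$$\mathbb E\max_S|\zeta(S)-\zeta(S_r)|\le Cn^{3/2}\sqrt{\log(2r)/r}. \tag{12}$$

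The same inequality gives $\mathbb E\max_S\zeta(S_2)\le Cn^{3/2}$. This proves the claim when $z=\mu\sqrt n<2$.

For $z\ge2$, Hoeffding's lemma gives $\mathbb E\exp\{\frac\mu2(\zeta(A)-\mu|A\cap H|)\}\le1$ for every fixed set $A$. Therefore

$$\mathbb E\max_S\big(\zeta(S_r)-\mu|S_r\cap H|\big)\le8n\log(r)/\mu.$$

Since $S_r\subset S$, adding (12) with $r=\lceil z^2\rceil$ yields the bound $Cn^{3/2}\log(z)/z\le Cn^{3/2}z^{-1/2}$. ∎

**Lemma 2 (Whole array).** *Let $h=N^{-1/3}$ and $\Delta_{ij}=\beta_k+a_i-g_j$ for $i,j\le N$, where $\beta_k$, $a_i$, and $g_j$ are fixed numbers in $[-2M,2M]$. Suppose every interval of length $w\ge h$ contains at most $3MNw$ of the $a_i$ and of the $g_j$. Let $S^0=\{(i,j):\Delta_{ij}\ge0\}$ and let $\zeta_{ij}$ be as in Lemma 1. Then, for fixed $c_0>0$,*

$$\mathbb E\max_S\sum_{S\triangle S^0}\Big(\zeta_{ij}-\frac{c_0}2|\Delta_{ij}|\Big)\le CN^{4/3}.$$

**Proof of Lemma 2.** Let $w_l=2^lh$. Split the array into the layers $\{|\Delta_{ij}|\le w_0\}$ and $\{w_l/2<|\Delta_{ij}|\le w_l\}$, $l\ge1$. Split layer $l$ further by membership in $S^0$ and by the position of $a_i$ in a grid of mesh $w_l$. This gives at most $C/w_l$ pieces $H$. Each fits into an array with $n_l=\lceil9MNw_l\rceil$ rows and columns.

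On each piece, $S\triangle S^0$ coincides with $S$ or with its complement. We apply Lemma 1 with $\mu=0$ for $l=0$ and with $\mu=c_0w_l/4$ for $l\ge1$. In the latter case, $\mu\sqrt{n_l}\ge c(Nw_l^3)^{1/2}=c\,2^{3l/2}$. Layer $l$ thus contributes at most

$$Cw_l^{-1}(Nw_l)^{3/2}\,2^{-3l/4}=CN^{4/3}\,2^{-l/4},$$

which is summable in $l$. ∎

### C.2 Outcome distributions generated by the pair effect

Let $F$ and $T$ be as in Theorem 2. Set $D=(K+7)B$ and $\tau_t=2^tD$ for $t\ge3$. Let $\pi(r,\Delta)\in\mathbb R^{2^T}$ be the distribution of $T$ independent binary outcomes with link $F$ and indices $(r,\,r+\Delta,\,r+\tau_3,\dots,r+\tau_T)$. Write $\Omega=F/(1-F)$ and

$$\mathcal R=\{u\in\mathbb R:\ \Omega(\cdot+u)/\Omega\text{ is constant}\}.$$

This is the group of periods of $\Omega'/\Omega$, which is continuous and not constant. Hence $\mathcal R$ is $\{0\}$ or a lattice. For the probit link, $\mathcal R=\{0\}$.

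**Lemma 3 (Attainable distributions).** *There are $\varepsilon>0$ and a uniform distribution $\nu$ on a bounded interval with the following property. Let $q(\Delta)=\int\pi(r,\Delta)\,\nu(dr)$. If $|\Delta|\le D$, the coordinates of $p$ sum to one, and $\|p-q(\Delta)\|\le\varepsilon\operatorname{dist}(\Delta,\mathcal R)$, then*

$$p=\int\pi(r,\Delta)f(r)\,\nu(dr)$$

*for a probability density $f$ that depends measurably on $(p,\Delta)$. Moreover, $q$ is continuously differentiable and has strictly positive entries.*

**Proof of Lemma 3.** The last statement follows from the definition of a link. For the main statement, fix $\Delta^*\in[-D,D]$. For $\Delta$ near $\Delta^*$, we define a vector $\tilde\pi(r,\Delta)$ as follows.

If $\Delta^*\notin\mathcal R$, let $\tilde\pi=\pi$. If $\Delta^*\in\mathcal R$, then $\Omega(\cdot+\Delta^*)=c^*\Omega$ for some $c^*>0$. In this case, for each outcome $y$ of the periods $t\ge3$, replace the coordinate $\pi_{01y}$ by

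$$(\pi_{01y}-c^*\pi_{10y})/(\Delta-\Delta^*).$$

Because $\Omega$ is continuously differentiable, this extends to a jointly continuous function at $\Delta=\Delta^*$. In both cases, for $\Delta\notin\mathcal R$ near $\Delta^*$, we have $\tilde\pi=A(\Delta)\pi$ with $A(\Delta)$ invertible and $\|A(\Delta)\|\le C/\operatorname{dist}(\Delta,\mathcal R)$.

**Step 1: The coordinates of $\tilde\pi(\cdot,\Delta^*)$ are linearly independent.** Divide them by the probability that all outcomes are zero. Up to nonzero constants, they become the functions in the list

$$\{1,\ \Omega,\ \Omega(\cdot+\Delta^*),\ \Omega\,\Omega(\cdot+\Delta^*)\}\ \text{ if }\Delta^*\notin\mathcal R,\qquad\{1,\ \Omega,\ \Omega',\ \Omega^2\}\ \text{ if }\Delta^*\in\mathcal R,$$

multiplied by $\prod_{t\in S}\Omega(\cdot+\tau_t)$ for $S\subset\{3,\dots,T\}$.

First let $T=2$. In a linear relation within the first list, the limits $r\to-\infty$ and $r\to\infty$ show that the first and last coefficients vanish. A nontrivial relation between the other two would mean $\Delta^*\in\mathcal R$.

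A nontrivial relation within the second list must involve $\Omega'=F'/(1-F)^2$. Multiplying it by $(1-F)^2$ gives $F'=P(F)$ for a polynomial $P$ of degree at most two. Since $F'$ is integrable, $P(0)=P(1)=0$. Hence $F'$ is proportional to $F(1-F)$, so $F$ is logistic, which is excluded.

Now let $F$ be the probit link. As $r\to\infty$, we have $\Omega(r+u)\sim c_u\,r\exp(r^2/2+ur)$ with $c_u>0$, and $\Omega'(r)\sim r\Omega(r)$. Each product is therefore asymptotic to a positive multiple of $r^{n_1}\exp(n_2r^2/2+n_3r)$. The subset sums of the $\tau_t$ are at least $8D$ apart, so $n_3$ determines $S$. Given $S$, the four members of either list have distinct triples $(n_1,n_2,n_3)$. All products thus have different orders of growth and are linearly independent.

**Step 2: Construction of the density.** By Step 1, the Gram matrix of $\tilde\pi(\cdot,\Delta^*)$ over a sufficiently large bounded interval is positive definite. By continuity, this holds uniformly over a closed neighborhood of $\Delta^*$. Cover $[-D,D]$ by finitely many such neighborhoods, and let $\nu$ be uniform on an interval containing all the corresponding intervals. On each neighborhood, $\tilde\pi$ and the inverse of $\Gamma(\Delta)=\int\tilde\pi\tilde\pi'\,d\nu$ are then bounded.

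For $\Delta\in\mathcal R$, we have $p=q(\Delta)$ and take $f=1$. Otherwise, we use the first neighborhood containing $\Delta$ and set

$$f(r)=1+\tilde\pi(r,\Delta)'\,\Gamma(\Delta)^{-1}A(\Delta)\,(p-q(\Delta)).$$

Since $\pi=A^{-1}\tilde\pi$, we get $\int\pi f\,d\nu=p$. Summing the coordinates gives $\int f\,d\nu=1$. Finally, $|f-1|\le C\|p-q(\Delta)\|/\operatorname{dist}(\Delta,\mathcal R)\le C\varepsilon$ on the support of $\nu$, so $f\ge0$ for small $\varepsilon$. ∎

### C.3 Mixtures with equal moments

For integers $L\ge1$, $Q\ge2$, and $o$, let $X$ be a sum of $L$ independent uniform variables on $\{0,\dots,Q-1\}$. Let $\lambda_{Q,o}$ be the distribution of $X$ conditional on $X\equiv o \pmod Q$.

**Lemma 4 (Indistinguishable residues).** *Let $\ell>0$ and $w=LQ\ell$. For $j\le n$ and $\xi\in[0,w]$, let $p_j+\xi u_j$ be strictly positive probability vectors, with $|u_j|\le C_1p_j$ coordinatewise. Let $P_o$ be the mixture of $\bigotimes_j(p_j+\xi u_j)$ over $\xi/\ell\sim\lambda_{Q,o}$. If $C_1^2nw^2\le e^{-3}L$, then $\mathrm{TV}(P_o,P_{o'})\le e^{-L}$ for all $o,o'$.*

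**Proof of Lemma 4.** The generating function of $X$ has a zero of order $L$ at every $Q$-th root of unity $\omega\ne1$. Hence $\mathbb E[X^r\omega^X]=0$ for $0\le r<L$. By Fourier inversion, $\mathbb E[X^r\mathbf 1\{X\equiv o\}]=\mathbb E[X^r]/Q$ for these $r$. The moments of $\xi$ of order below $L$ therefore do not depend on $o$.

Let $V_j=u_j(y_j)/p_j(y_j)$. Under $\bigotimes_jp_j$, these variables are independent, centered, and bounded by $C_1$. The likelihood ratio given $\xi$ is

$$\prod_j(1+\xi V_j)=\sum_r\xi^rE_r,$$

where $E_r$ is the $r$-th elementary symmetric polynomial in the $V_j$. The $E_r$ are orthogonal, and $\mathbb E[E_r^2]\le(C_1^2n)^r/r!$. The $r$-th moments of $\xi$ under $o$ and $o'$ agree for $r<L$ and differ by at most $w^r$ otherwise. By the Cauchy–Schwarz inequality and $r!\ge(r/e)^r$,

$$4\,\mathrm{TV}(P_o,P_{o'})^2\le\sum_{r\ge L}\frac{(C_1^2nw^2)^r}{r!}\le\sum_{r\ge L}e^{-2r}\le2e^{-2L}.\qquad∎$$
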